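\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{\textbf{A short convergence proof for ensemble Kalman\\
randomized maximum likelihood estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Stavrinides and Qian that, for linear
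inverse problems, the mean field particles of ensemble Kalman randomized maximum
likelihood estimation converge exponentially fast to randomized least squares solutions
in the observable and populated subspace. In coordinates chosen once, at the initial
iteration, a particle is always a weighted average of its starting point and its target.
These two are independent, so no choice of weights can make the variance of the average
small, and this forces a fixed contraction at every iteration. The proof consists of one
singular value decomposition, one induction, and completing a square. It makes no rank
assumptions and gives the original exponent with a smaller constant. The same ideas show
that the asymptotic contraction factor is exactly $1/2$ and give exponential convergence
for sufficiently large finite ensembles.
\end{abstract}

\section{Introduction}\label{sec:intro}

An inverse problem asks for a parameter $v$ given noisy measurements $y$ of its image
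under a forward map $H$. Ensemble Kalman inversion (EKI)~\cite{ILS} treats such problems
without derivatives of $H$, by applying Kalman updates repeatedly to a collection of
particles. Randomized maximum likelihood estimation (RMLE)~\cite{GO,CO} quantifies
uncertainty by solving many least squares problems with independently perturbed data.
Stavrinides and Qian~\cite{SQ} combined the two: in their \emph{ensemble Kalman RMLE}
method, each particle draws one data perturbation and keeps it for the whole run. Their
main result~\cite[Theorems 3.5 and 3.6]{SQ} concerns linear $H$ in the mean field limit.
It says that each particle converges exponentially to its own least squares solution in
one subspace and does not move in a complementary one, and it identifies the limiting
mean and covariance.

Linear analyses of EKI often rest on a diagonalization that does not change in time; see
Schillings and Stuart~\cite{SS}, Bungert and Wacker~\cite{BW}, and Qian and
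Beattie~\cite{QB}. The proof in~\cite{SQ} follows~\cite{QB}. A first induction, in
observation space, shows that certain generalized eigenvectors are constant and expresses
each eigenvalue through all of its predecessors. The eigenvalues are then shown to be
monotone, which leads to a rate. A second induction transfers the eigenvectors to state
space, and in each space spectral projectors are built and shown to commute with the
iteration. The revised version of~\cite{SQ} outlines the same route, and we know of no
other proof.

We solve for the particle itself. Each of its coordinates has the form $ma+(1-m)b$, where
$m$ is deterministic, the starting value $a$ has variance $\lambda>0$, and the target $b$
is independent of $a$ and has variance $1$. For \emph{every} real $m$, the variance of
this combination is
\begin{equation}\label{eq:square}
 \lambda m^2+(1-m)^2
 =\frac{\lambda}{1+\lambda}+(1+\lambda)\Big(m-\frac1{1+\lambda}\Big)^2
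 \ \ge\ \frac{\lambda}{1+\lambda}.
\end{equation}
One iteration divides the error by one plus the variance, so exponential convergence
follows with no study of how the variance evolves.

Inequality~\eqref{eq:square} is the scalar case of the classical minimum variance
property of the Kalman update~\cite{Kalman}. It is also well known that EKI converges
exponentially when its covariance is kept from collapsing. This is the purpose of
covariance inflation; see~\cite{CHMW} for a recent analysis. Closer to our setting, Hanu,
Latz and Schillings~\cite[Lemma 4.4]{HLS} use this principle for continuous-time EKI with
particle-dependent data, under full rank assumptions. The method, the projectors and the
exponent below are those of~\cite{SQ}, and our scalar recursion~\eqref{eq:scalar} is
equivalent to the eigenvalue formula found there. What we add is the argument. This work
makes three contributions:
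\begin{enumerate}
\item We prove the main theorem of~\cite{SQ} in full, directly in state space. The proof
needs no observation space analysis, no transfer of eigenvectors, and no monotonicity.
\item We recover the sampling, observation space and eigenvalue convergence results
of~\cite{SQ} as short consequences.
\item We determine the exact asymptotic rate, and we carry the variance bound over to
finite ensembles, where constant eigenvectors are not available.
\end{enumerate}

Section~\ref{sec:background} describes the problem and the method.
Section~\ref{sec:results} states the results, Section~\ref{sec:analysis} proves them, and
Section~\ref{sec:conclusion} closes the paper. The entire proof of the main theorem
consists of equation~\eqref{eq:residual}, Lemma~\ref{lem:svd} and
Section~\ref{subsec:state}.

\section{Background}\label{sec:background}

Section~\ref{subsec:problem} fixes the least squares notation, and
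Section~\ref{subsec:method} recalls the iteration of~\cite{SQ}.

\subsection{Problem formulation}\label{subsec:problem}

Let $H\in\R^{n\times d}$ and $y\in\R^n$ be arbitrary, and let $\Gamma\in\R^{n\times n}$
be symmetric positive definite. We write $\|x\|_B^2=x^\top Bx$ and
\[
 A=H^\top\Gamma^{-1}H,\qquad H^+=A^\dagger H^\top\Gamma^{-1},
\]
where $A^\dagger$ is the Moore--Penrose pseudoinverse. RMLE draws $\eps\sim\cN(0,\Gamma)$
and minimizes $\|y+\eps-Hv\|_{\Gamma^{-1}}$ over $v$. The minimizer of least norm,
$v_\star=H^+(y+\eps)$, satisfies
\begin{equation}\label{eq:normal}
 Av_\star=H^\top\Gamma^{-1}(y+\eps),\qquad v_\star\sim\cN(H^+y,A^\dagger).
\end{equation}
A Gaussian prior $\cN(\mu_{\rm pr},\Gamma_{\rm pr})$ with $\Gamma_{\rm pr}\succ0$ is
included by replacing $H$, $y$ and $\Gamma$ with
\begin{equation}\label{eq:rls}
 \begin{bmatrix}H\\ I\end{bmatrix},\qquad
 \begin{bmatrix}y\\ \mu_{\rm pr}\end{bmatrix},\qquad
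 \begin{bmatrix}\Gamma&0\\0&\Gamma_{\rm pr}\end{bmatrix}.
\end{equation}
Then $A^\dagger$ becomes the posterior covariance
$\Gamma_{\rm pos}=(H^\top\Gamma^{-1}H+\Gamma_{\rm pr}^{-1})^{-1}$, and $H^+y$ becomes the
posterior mean
$\mu_{\rm pos}=\Gamma_{\rm pos}(H^\top\Gamma^{-1}y+\Gamma_{\rm pr}^{-1}\mu_{\rm pr})$.

\subsection{Ensemble Kalman RMLE}\label{subsec:method}

For $C\succeq0$, let $K(C)=CH^\top(HCH^\top+\Gamma)^{-1}$ be the Kalman gain. The method
draws independent $\eps^{(1)},\dots,\eps^{(J)}\sim\cN(0,\Gamma)$ once and then iterates
\begin{equation}\label{eq:finite}
 v_{i+1}^{(j)}=v_i^{(j)}+K(\widehat C_i)\big(y+\eps^{(j)}-Hv_i^{(j)}\big),
 \qquad j=1,\dots,J,
\end{equation}
where $\widehat C_i$ is the sample covariance of the $v_i^{(j)}$. The \emph{mean field}
iteration uses the true covariance instead. All particles then have the same law, so we
omit the index $j$:
\begin{equation}\label{eq:meanfield}
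 v_{i+1}=v_i+K(C_i)(y+\eps-Hv_i),\qquad C_i=\Cov[v_i].
\end{equation}
Here $v_0$ is independent of $\eps$ and has any distribution with mean $\mu_0$ and
covariance $C_0\succeq0$.

Let $\omega_i=v_i-v_\star$ be the residual. From
$(I+CA)CH^\top=CH^\top\Gamma^{-1}(\Gamma+HCH^\top)$ we get
$(I+CA)K(C)=CH^\top\Gamma^{-1}$. Hence~\eqref{eq:meanfield} and~\eqref{eq:normal} give
$(I+C_iA)(\omega_{i+1}-\omega_i)=-C_iA\omega_i$, that is,
\begin{equation}\label{eq:residual}
 \omega_{i+1}=(I+C_iA)^{-1}\omega_i.
\end{equation}
The inverse exists because $C_iA$ has the same eigenvalues as
$C_i^{1/2}AC_i^{1/2}\succeq0$. Equation~\eqref{eq:residual} is the form in
which~\cite{SQ} states the mean field iteration.

\section{Convergence of ensemble Kalman RMLE}\label{sec:results}

Section~\ref{subsec:main} states the main theorem, and Section~\ref{subsec:consequences}
collects further results that its proof yields.

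\subsection{Linear mean field convergence}\label{subsec:main}

The coordinates that we use come from the initial covariance alone.

\begin{lemma}\label{lem:svd}
There are $r\ge0$, $U=[u_1,\dots,u_r]\in\R^{d\times r}$ and
$\Lambda=\diag(\lambda_1,\dots,\lambda_r)\succ0$ such that
\[
 U^\top AU=I_r,\qquad C_0A=U\Lambda U^\top A.
\]
\end{lemma}

\begin{proof}
Take a compact singular value decomposition
$\Gamma^{-1/2}HC_0^{1/2}=Q\Lambda^{1/2}V^\top$, and set $U=C_0^{1/2}V\Lambda^{-1/2}$.
Then $\Gamma^{-1/2}HU=Q$. Therefore $U^\top AU=Q^\top Q=I_r$ and
$C_0A=C_0^{1/2}V\Lambda^{1/2}Q^\top\Gamma^{-1/2}H=U\Lambda U^\top A$.
\end{proof}

If $r=0$, then $C_0A=0$ and the particles never move, so we assume $r\ge1$. Define
\[
 P=UU^\top A,\qquad S=I-P,\qquad
 \gamma_\ell=\frac{\lambda_\ell}{1+2\lambda_\ell},\qquad
 \gamma=\min_{1\le\ell\le r}\gamma_\ell.
\]
The definitions and Lemma~\ref{lem:svd} give at once
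\begin{equation}\label{eq:S}
 SU=0,\qquad U^\top AS=0,\qquad S^\top A=AS,\qquad SC_0A=C_0AS=0.
\end{equation}
Thus the $u_\ell$ are $A$-orthonormal eigenvectors for the nonzero eigenvalues
$\lambda_\ell$ of $C_0A$, and $P$ projects onto their span along $\ker(C_0A)$. So $P$ and
$S$ are the projectors of~\cite{SQ}, where $\ran(P)$ is called the observable and
populated subspace. Since $\|Ux\|_A=\|x\|$, the seminorm $\|\cdot\|_A$ is a norm on
$\ran(P)$.

\begin{theorem}[{Stavrinides and Qian~\cite[Theorems 3.5 and 3.6]{SQ}}]\label{thm:main}
There are deterministic matrices $D_i=\diag(m_{1,i},\dots,m_{r,i})$ with
$0<m_{\ell,i}\le e^{-i\gamma_\ell}$ such that, for all $i\ge0$ and every realization of
$(v_0,\eps)$,
\begin{enumerate}[(a)]
\item $S\omega_i=S\omega_0$,
\item $P\omega_i=UD_iU^\top A\omega_0$, and in particular
$\|P\omega_i\|_A\le e^{-i\gamma}\|P\omega_0\|_A$.
\end{enumerate}
Moreover, as $i\to\infty$, with errors of order $e^{-i\gamma}$,
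\begin{enumerate}[(a),start=3]
\item $v_i\to v_\infty=Pv_\star+Sv_0$, for every realization and in $L^2$,
\item $\E[v_i]\to\E[v_\infty]=PH^+y+S\mu_0$,
\item $\Cov[v_i]\to\Cov[v_\infty]=PA^\dagger P^\top+SC_0S^\top$.
\end{enumerate}
\end{theorem}

\begin{remark}
In~\cite{SQ}, part (b) is written as an inequality between vectors,
$P\omega_{i+1}\le e^{-(i-1)\gamma}P\omega_0$. The proof there shows that the coefficient
of each $u_\ell$ is multiplied by a positive factor of at most $e^{-(i-1)\gamma}$.
Part (b) gives this with the smaller bound $e^{-(i+1)\gamma_\ell}$. It also gives the
estimate in the Euclidean norm, with the condition number of $U$ as a prefactor. Some
such prefactor is necessary. Take $u_1=(1,0)^\top$, $u_2=(1,\delta)^\top$, $H=U^{-1}$,
$\Gamma=I$ and $C_0=U\diag(1,3)U^\top$, with $\delta>0$ small. Then $P=I$, and
$\omega_0=u_2-u_1$ has length $\delta$, while $\omega_1=u_2/4-u_1/2$ has length at least
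$1/4$. Growth of Euclidean residuals was observed for basic EKI in~\cite{BW}.
\end{remark}

\subsection{Consequences and refinements}\label{subsec:consequences}

Nothing in this subsection is used to prove Theorem~\ref{thm:main}. Part (c) gives
$Pv_i\to Pv_\star$, so~\eqref{eq:normal} yields the sampling
results~\cite[Corollaries 3.7 and 3.8]{SQ} immediately.

\begin{corollary}\label{cor:sampling}
The vector $Pv_i$ converges to $\cN(PH^+y,PA^\dagger P^\top)$ in distribution, and its
mean and covariance converge as well. For the regularized problem~\eqref{eq:rls}, the
limit is $\cN(P\mu_{\rm pos},P\Gamma_{\rm pos}P^\top)$.
\end{corollary}

Because $H$ is arbitrary, this includes the reduced forward maps
of~\cite[Corollary 4.1]{SQ}. For the observation space
results~\cite[Theorems 5.6 and 5.8]{SQ}, let $\theta_i=Hv_i-y-\eps$ be the data misfit,
and put $W=\Gamma^{-1}HU$, $\cP=\Gamma WW^\top$ and $\cS=I-\cP$.

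\begin{corollary}\label{cor:observation}
For all $i\ge0$, we have $\theta_i=\cS\theta_0+\Gamma WD_iW^\top\theta_0$. Hence
$\cS\theta_i=\cS\theta_0$ and
$\|\cP\theta_i\|_{\Gamma^{-1}}\le e^{-i\gamma}\|\cP\theta_0\|_{\Gamma^{-1}}$. Moreover,
$Hv_i\to\cP(y+\eps)+\cS Hv_0$ for every realization and in $L^2$. The limit has mean
$\cP y+\cS H\mu_0$ and covariance $\cP\Gamma\cP^\top+\cS HC_0H^\top\cS^\top$.
\end{corollary}

Part (a) of the next result contains the eigenvalue facts on which the proof in~\cite{SQ}
is built. Part (b) says that asymptotically each iteration halves the error, whatever the
problem.

\begin{proposition}\label{prop:rate}
Fix $\ell\le r$.
\begin{enumerate}[(a)]
\item We have $C_iAu_\ell=\lambda_{\ell,i}u_\ell$, where for $i\ge1$ the numbers
$\lambda_{\ell,i}$ increase strictly and satisfy
$0<1-\lambda_{\ell,i}\le2(1+\lambda_\ell)^{-1}e^{-(i-1)\gamma_\ell}$.
\item The sequence $2^im_{\ell,i}$ has a finite positive limit.
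\end{enumerate}
\end{proposition}

Finally, the variance bound does not depend on the weights being diagonal, so a version
of it applies to the algorithm itself.

\begin{proposition}\label{prop:finite}
Fix an initial ensemble, and construct $r$, $U$ and $P$ from $\widehat C_0$ in place of
$C_0$. If $J\ge2r+1$, then almost surely there is a $\sigma>0$ such that the residuals
$\omega_i^{(j)}=v_i^{(j)}-H^+(y+\eps^{(j)})$ of~\eqref{eq:finite} satisfy
\[
 \|P\omega_i^{(j)}\|_A\le(1+\sigma/2)^{-i}\,\|P\omega_0^{(j)}\|_A
 \qquad\text{for all $i$ and $j$.}
\]
\end{proposition}

\section{Linear Analysis}\label{sec:analysis}

Section~\ref{subsec:state} proves the main theorem. Sections~\ref{subsec:observation}
and~\ref{subsec:refinements} prove the results of Section~\ref{subsec:consequences}.

\subsection{Analysis in state space $\R^d$}\label{subsec:state}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
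Let $a=U^\top Av_0$ and $b=U^\top Av_\star=U^\top H^\top\Gamma^{-1}(y+\eps)$ be the
coordinates of the starting point and of the target. By Lemma~\ref{lem:svd}
and~\eqref{eq:S},
\[
 \Cov[a]=U^\top AC_0AU=\Lambda,\qquad
 \Cov[b]=U^\top AU=I,\qquad
 \Cov[Sv_0,a]=SC_0AU=0.
\]
As $b$ is independent of $v_0$, the three vectors $Sv_0$, $a$ and $b$ are uncorrelated.

Define $D_i=\diag(m_{\ell,i})$ and $\Lambda_i=\diag(\lambda_{\ell,i})$ by
\begin{equation}\label{eq:scalar}
 m_{\ell,0}=1,\qquad
 \lambda_{\ell,i}=\lambda_\ell\,m_{\ell,i}^2+(1-m_{\ell,i})^2,\qquad
 m_{\ell,i+1}=\frac{m_{\ell,i}}{1+\lambda_{\ell,i}}.
\end{equation}
By~\eqref{eq:square},
$1+\lambda_{\ell,i}\ge1+\lambda_\ell/(1+\lambda_\ell)=(1-\gamma_\ell)^{-1}$. Therefore
$0<m_{\ell,i}\le(1-\gamma_\ell)^i\le e^{-i\gamma_\ell}$.

We claim that
\begin{equation}\label{eq:claim}
 \omega_i=S\omega_0+UD_i(a-b).
\end{equation}
This holds for $i=0$ because $U(a-b)=P\omega_0$. Suppose that it holds for some $i$.
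Adding $v_\star=Sv_\star+Ub$ and then taking covariances gives
\begin{equation}\label{eq:average}
 v_i=Sv_0+U\big(D_ia+(I-D_i)b\big),\qquad C_i=SC_0S^\top+U\Lambda_iU^\top.
\end{equation}
By~\eqref{eq:S}, $SC_0S^\top A=SC_0AS=0$, so $C_iA=U\Lambda_iU^\top A$. Hence $I+C_iA$
fixes $S\omega_0$ and multiplies $u_\ell$ by $1+\lambda_{\ell,i}$.
Now~\eqref{eq:residual} gives $\omega_{i+1}=S\omega_0+U(I+\Lambda_i)^{-1}D_i(a-b)$, which
is~\eqref{eq:claim} for $i+1$.

Applying $S$ and $P$ to~\eqref{eq:claim} gives (a) and (b), since $a-b=U^\top A\omega_0$
and $\|Ux\|_A=\|x\|$. By~\eqref{eq:average}, $v_i-v_\infty=UD_i(a-b)$, which gives (c).
Convergence in $L^2$ implies convergence of the mean and covariance at the same rate. The
values in (d) and (e) follow from~\eqref{eq:normal} and the independence of $v_\star$ and
$v_0$.
\end{proof}

\subsection{Analysis in observation space $\R^n$}\label{subsec:observation}

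\begin{proof}[Proof of Corollary~\ref{cor:observation}]
We have $HU=\Gamma W$, $W^\top\Gamma W=I$ and $W^\top\theta_0=a-b$. By~\eqref{eq:claim},
\[
 \theta_i=\theta_0+H(\omega_i-\omega_0)=\theta_0+\Gamma W(D_i-I)W^\top\theta_0
 =\cS\theta_0+\Gamma WD_iW^\top\theta_0.
\]
The other statements follow from $\cS\Gamma W=0$, $\|\Gamma Wx\|_{\Gamma^{-1}}=\|x\|$,
$\|D_i\|\le e^{-i\gamma}$, and the independence of $v_0$ and $\eps$.
\end{proof}

To compare with~\cite{SQ}, note that $\ran(A)=\ran(H^\top)$, so
$C_iA=U\Lambda_iU^\top A$ implies $HC_iH^\top=\Gamma W\Lambda_iW^\top\Gamma$. The columns
of $W$ are therefore $\Gamma$-orthonormal eigenvectors for the nonzero eigenvalues of the
pencil $(HC_iH^\top,\Gamma)$, and $\cP$ and $\cS$ are the projectors used there.

\subsection{Exact rate and finite ensembles}\label{subsec:refinements}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $m_i=m_{\ell,i}$ and $\lambda=\lambda_\ell$. The eigenvalue relation follows from
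$C_iA=U\Lambda_iU^\top A$. For $i\ge1$, the $m_i$ decrease strictly from
$m_1=1/(1+\lambda)$, so the $\lambda_{\ell,i}$ increase strictly by~\eqref{eq:square}.
Also, $1-\lambda_{\ell,i}=m_i\big(2-(1+\lambda)m_i\big)\in(0,2m_i]$ and
$m_i\le m_1e^{-(i-1)\gamma_\ell}$. This proves (a).

For (b), rewrite~\eqref{eq:scalar} as $m_{i+1}^{-1}-2=2(m_i^{-1}-2)+(1+\lambda)m_i$. The
sequence $q_i=2^{-i}(m_i^{-1}-2)$ thus has positive, summable increments, and it is
eventually positive because $m_i\to0$. Hence $q_i\to q\in(0,\infty)$ and $2^im_i\to1/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The derivation of~\eqref{eq:residual} gives
$(I+\widehat C_iA)\omega_{i+1}^{(j)}=\omega_i^{(j)}$. Each increment in~\eqref{eq:finite}
lies in $\ran(\widehat C_i)$, so $\ran(\widehat C_i)\subseteq\ran(\widehat C_0)$ by
induction; this is the subspace property of~\cite{ILS}. Hence $\widehat C_0AS=0$ implies
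$\widehat C_iAS=0$, that is, $\widehat C_iA=\widehat C_iAUU^\top A$.

Define $a^{(j)}$ and $b^{(j)}$ as in Section~\ref{subsec:state}. Let
$x_i^{(j)}=U^\top Av_i^{(j)}$, with sample covariance $\Sigma_i=U^\top A\widehat C_iAU$.
Multiplying the residual equation by $U^\top A$ gives
\begin{equation}\label{eq:finitecoords}
 x_{i+1}^{(j)}-b^{(j)}=(I+\Sigma_i)^{-1}\big(x_i^{(j)}-b^{(j)}\big).
\end{equation}
So $x_i^{(j)}=R_ia^{(j)}+(I-R_i)b^{(j)}$ for a matrix $R_i$ that does not depend on $j$.
Let $\sigma$ be the least eigenvalue of the sample covariance of the vectors
$(a^{(j)},b^{(j)})\in\R^{2r}$. For all $z\in\R^r$,
\[
 z^\top\Sigma_iz\ge\sigma\big(\|R_i^\top z\|^2+\|z-R_i^\top z\|^2\big)
 \ge\tfrac{\sigma}{2}\|z\|^2.
\]
Since $\|P\omega_i^{(j)}\|_A=\|x_i^{(j)}-b^{(j)}\|$, the estimate follows
from~\eqref{eq:finitecoords}.

It remains to show that $\sigma>0$. Form the $2r\times J$ matrix with columns
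$(a^{(j)},b^{(j)})$ and subtract from each row its mean. The rows then lie in a fixed
subspace of dimension $J-1\ge2r$. The first $r$ rows are linearly independent because
$\Lambda\succ0$, and the other $r$ are independent standard Gaussian vectors in that
subspace. The matrix therefore has rank $2r$ almost surely.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This work derives the linear mean field theory of ensemble Kalman RMLE from one fact: a
particle is a weighted average of two independent random vectors, so its variance in the
observable and populated directions cannot fall below that left by a single Kalman
update. The same fact gives exponential convergence for ensembles of size $J\ge2r+1$. The
argument does not address smaller ensembles or nonlinear forward maps.

\end{document}
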